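# A Classification of Stable Scale Invariant MAP Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Bouman and Sauer showed that a convex, scalable negative log prior is a power of a norm plus a constant. Matched with generalized Gaussian noise, such a prior gives a homogeneous maximum *a posteriori* (MAP) estimator. We remove the assumptions of convexity, scalability and generalized Gaussian noise. We consider linear observations with i.i.d. noise whose density is positive, symmetric, unimodal, continuously differentiable and lighter tailed than every exponential. The prior is any positive continuous density vanishing at infinity. In this setting we find all models whose MAP estimator, assumed unique, is homogeneous at one fixed noise level. There are two families. In the first, the noise is generalized Gaussian and the effective prior is scalable. The second is an explicit family of nonscalable models, which occurs only when the measurements are linearly independent. If the observation matrix is injective, uniqueness and homogeneity at all noise levels force both generalized Gaussian noise and a power of a norm.

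## 1 Introduction

An image reconstruction method should respond predictably to changes in its data. A small perturbation of the data should move the estimate only slightly, and a change of gain should only rescale it. An estimator with the first property is called stable, and one with the second is called homogeneous. Homogeneity matters for edge preservation because it allows edges to be recovered without advance knowledge of their size.

Bouman and Sauer [1] based their choice of prior on these two requirements. To obtain stability, they asked that $-\log g$ be convex, where $g$ is the prior density. To obtain homogeneity, they asked that $g$ be *scalable*, meaning that for each $\alpha$ the function $\log g(\alpha x)$ is an affine function of $\log g(x)$. Their Theorem 3 states that both conditions hold exactly when $-\log g(x)=\|x\|^p+c$ for a norm and some $p\ge1$. This led them to the generalized Gaussian Markov random field (GGMRF), used together with generalized Gaussian noise.

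Later work has kept scaling of the model as a hypothesis. Brette, Idier and Mohammad-Djafari [2] showed that scale invariant laws give scale invariant estimators, and listed the corresponding pair potentials. Unser [3, Proposition 2.2] recently removed convexity, proving that a continuous, symmetric, nonconstant regularizer which scales is a power of an absolutely homogeneous function. Savir, Fang and Sulam [4] built homogeneous MAP denoisers for Gaussian noise from homogeneous potentials. When the noise is known to be Gaussian, a converse follows easily because the denoiser is a gradient [5]. These results do not determine what stability and homogeneity force when neither the noise law nor the prior is prescribed.

In this paper, we answer that question under the regularity and tail conditions of Section 2.1. Scalability turns out not to be necessary, and Theorem 1 lists every exception at a single noise level. The exceptions are automatically convex, and one redundant measurement removes all of them. For an injective observation matrix, Theorem 2 derives the canonical form of [1], with exponent greater than one, from uniqueness and homogeneity as the noise level varies. It derives the noise law as well. Theorem 3 gives conditions under which one noise level already singles out the GGMRF among pairwise Markov random fields.

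The exceptional models are related to submodular optimization. Over certain polytopes, one point minimizes a whole class of separable convex costs at once [6], and the sets with this property have been characterized [7, 8]. Regularizers with a similar dual structure appear in the work of Obozinski and Bach [9]. The characterizations start from a convex set and a full class of costs, whereas we have only the dilates of one cost and no convexity. Our proof borrows Minty's parametrization [10], in the form used for optimal transport by McCann, Pass and Warren [11]. It also uses the observation that optimal graphs are Lagrangian [12].

## 2 Statistical Framework

### 2.1 Observation Model and MAP Estimation

Let the image $X\in\mathbb R^N$ have density proportional to $e^{-R(x)}$, and let

$$Y=AX+\sigma Z,\tag{1}$$

where $A$ is an $M\times N$ matrix with no zero row. The noise $Z$ is independent of $X$, with density proportional to $e^{-\Phi(t)}$, where $\Phi(t)=\sum_k\phi(t_k)$. An invertible weighting matrix, as used in [1], can be absorbed into $Y$ and $A$. The MAP estimate is

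$$\hat x(y)=\arg\min_x\{\Phi((y-Ax)/\sigma)+R(x)\}.\tag{2}$$

We take $\sigma=1$ unless stated otherwise, and we use the following conditions.

- **(A1)** $\phi$ is even, continuously differentiable on $\mathbb R$, nondecreasing on $[0,\infty)$ and unbounded, with $\phi(0)=0$.
- **(A2)** $\phi(t)/t\to\infty$ as $t\to\infty$.
- **(A3)** $R:\mathbb R^N\to\mathbb R$ is continuous, and $R(x)\to\infty$ as $|x|\to\infty$.

Neither $\phi$ nor $R$ is assumed convex.

**Definition 1** *The MAP estimator is well posed if (2) has exactly one minimizer for every $y$. It is homogeneous if $\hat x(\alpha y)=\alpha\hat x(y)$ for all real $\alpha$ and all $y$.*

Under (A1) and (A3), a well posed estimator is continuous. Indeed, if $y_n\to y$, then $R(\hat x(y_n))\le\Phi(y_n)+R(0)$ keeps the estimates bounded, and each of their limit points minimizes the cost at $y$.

### 2.2 The Effective Prior

The data depend on $x$ only through $Ax$. Let $V$ be the range of $A$, and define

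$$U(w)=\min\{R(x):Ax=w\},\qquad w\in V.\tag{3}$$

We add a constant to $R$ so that $U(0)=0$. The unobserved part of the image is governed by the following condition.

- **(H)** For each $w\in V$, the minimum in (3) is attained at a single point $\bar x(w)$, and $\bar x(\alpha w)=\alpha\bar x(w)$ for all real $\alpha$.

When $A$ is injective, (H) holds automatically and $R(x)=U(Ax)$.

### 2.3 The Scaling Group of the Noise

Let $G$ be the set of $\mu>0$ for which $\phi(\mu t)$ is a constant multiple of $\phi(t)$. This is a closed multiplicative group, and the multiplier is a continuous homomorphism on it. Hence there is a number $q$ such that

$$\phi(\mu t)=\mu^q\phi(t)\qquad(\mu\in G).\tag{4}$$

We put $q=2$ if $G=\{1\}$. If $G=(0,\infty)$, then $\phi(t)=c|t|^q$, with $c>0$ and $q>1$ by (A1), and we call $\phi$ a *power*. This is generalized Gaussian noise. In every other case $G$ is discrete.

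**Definition 2** *Let $G$ be discrete. The chambers are the connected components of the set of $u\in\mathbb R^M$ with no zero coordinate and with $|u_j|\ne\mu^q|u_k|$ for all $j\ne k$ and $\mu\in G$. A chamber norm is a norm $F$ which on each chamber has the form $\sum_k\theta_k|u_k|$, with constants $\theta_k\ge0$ depending on the chamber.*

The $l_1$ and $l_\infty$ norms are chamber norms for every discrete $G$. When $G=\{1\}$, a chamber norm is determined by its values on $\{0,\pm1\}^M$, and convexity corresponds to bisubmodularity of those values [13]. We will not need this fact.

## 3 Stable Homogeneous Estimators

### 3.1 A Single Noise Level

Let $\phi^*(s)=\sup_t\{st-\phi(t)\}$. For $\xi\in\mathbb R^M$, let $u(\xi)$ have components $\operatorname{sign}(\xi_k)\phi^*(\xi_k)$. Our main result is proved in Appendices A and B.

**Theorem 1** *Assume (A1)–(A3), and let the MAP estimator be well posed. It is homogeneous if and only if (H) holds together with one of the following.*

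*(a) $\phi(t)=c|t|^q$ with $c>0$ and $q>1$, and $U(\alpha w)=|\alpha|^qU(w)$ for all real $\alpha$ and all $w\in V$.*

*(b) $\phi$ is strictly convex and not a power, $A$ has rank $M$, and for some chamber norm $F$,*

$$U(w)=\sup_\xi\{\xi\cdot w-F(u(\xi))\}.\tag{5}$$

*Moreover, every $\phi$ and $F$ as in (b) give a well posed homogeneous estimator when $A=I$ and $R=U$.*

Two consequences show how strongly homogeneity constrains the noise. The second needs no assumption of light tails.

**Corollary 1** *Assume (A1)–(A3), and let the rows of $A$ be linearly dependent. If the MAP estimator is well posed and homogeneous, then the noise is generalized Gaussian.*

**Corollary 2** *Assume only (A1) and (A3), and let $\phi$ fail to be strictly convex. If the MAP estimator is well posed and homogeneous, then it is identically zero.*

Corollary 1 applies in tomography whenever two views each measure the total mass of the object. Corollary 2 applies, for example, to Cauchy and Student noise.

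### 3.2 Varying the Noise Level

A prior describes the image, so it is natural to ask that it work at every noise level. This removes family (b) and forces convexity in family (a). The proof is in Appendix C.

**Theorem 2** *Assume (A1)–(A3), and let $A$ be injective. The following are equivalent.*

*(i) The MAP estimator is well posed for every $\sigma>0$ and homogeneous for $\sigma=1,2,3$.*

*(ii) It is well posed and homogeneous for every $\sigma>0$.*

*(iii) For some $c>0$, some $q>1$ and some norm,*

$$\phi(t)=c|t|^q,\qquad R(x)=\|x\|^q+\text{constant}.$$

Thus convexity, scalability and the matching of exponents, which were design choices in [1], are all necessary in this setting.

### 3.3 Markov Random Fields

Now consider the pairwise model

$$R(x)=\sum_s\rho_s(x_s)+\sum_{\{s,r\}}\rho_{sr}(x_s-x_r),\tag{6}$$

where the potentials are continuous, even, nonnegative and zero at the origin. They need not be convex. The next result uses only one noise level. Its third case covers the improper priors often used in practice. We write $\mathbf 1$ for the constant image, and give the proof in Appendix D.

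**Theorem 3** *Assume (A1) and (A2), let $A$ be injective, and let $R$ have the form (6). Suppose one of the following holds.*

*(i) (A3) holds and $M>N$.*

*(ii) (A3) holds, $A=I$, and some $\rho_{sr}$ is not identically zero.*

*(iii) Every $\rho_s$ is zero, the pairs with $\rho_{sr}(\Delta)\to\infty$ as $|\Delta|\to\infty$ connect all the pixels, $\phi$ is strictly convex, and $A\mathbf 1$ has at least three nonzero entries.*

*Then the MAP estimator is well posed and homogeneous if and only if $\phi(t)=c|t|^q$ with $c>0$ and $q>1$, and every potential is a constant multiple of $|\cdot|^q$.*

## 4 Examples

The following examples, all with $A=I$, show the roles of the hypotheses.

Scalability is not necessary for homogeneity. Taking $F$ to be the $l_\infty$ norm in (5) gives $R(x)=\phi(\|x\|_1)$. For any strictly convex $\phi$ satisfying (A1) and (A2), the estimate solves

$$\hat x_k=\operatorname{sign}(y_k)\,(|y_k|-\|\hat x\|_1)_+ .$$

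This rule is homogeneous. Yet for $\phi(t)=t^2+t^4$, neither the noise nor the prior is scalable.

One noise level does not force convexity in family (a). Let $\phi(t)=t^2$ and $R=\epsilon h$, where $h$ is even, nonconvex, homogeneous of degree two, and smooth and positive away from the origin. The Hessian of $h$ is bounded, so the cost in (2) is strictly convex for small $\epsilon$.

Homogeneity at two levels would not suffice in Theorem 2. Let $\phi(t)=t^2(1+\epsilon\sin(2\pi\log_2|t|))$ with $\epsilon$ small, and let $R=\Phi$. The cost is strictly convex at every level. The estimate is $y/2$ for $\sigma=1$ and $y/5$ for $\sigma=2$.

Finally, neither differentiability nor (A2) can be omitted from Theorem 1. If $\phi(t)=|t|+t^2$, every prior with $|R(x)-R(x')|\le\frac12\|x-x'\|_1$ gives $\hat x=y$. If $|\phi'|\le1$, every prior with $R(x)\ge R(0)+2\|x\|_1$ gives $\hat x=0$.

## 5 Conclusion

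Under (A1)–(A3), a stable homogeneous MAP estimator comes either from generalized Gaussian noise with a scalable effective prior, or from a chamber norm. The second family is excluded by a redundant measurement, by homogeneity at three suitable noise levels, or, in denoising with the model (6), by a nonzero pair potential.

We have not treated Laplacian noise. Nor have we treated the weaker form of homogeneity in [1], in which the regularization parameter may change with the scale of the data.

## A Appendix

Throughout this appendix, (A1) and (A3) hold and the estimator is well posed and homogeneous. Condition (A2) is used only where stated. Define

$$\hat w(y)=A\hat x(y),\qquad T(y)=y-\hat w(y),\qquad E(y)=\Phi(T(y))+U(\hat w(y)).$$

Then $\hat w(y)$ is the unique minimizer of $\Phi(y-w)+U(w)$ on $V$, and $E(y)$ is the minimum value. Scalar functions act on vectors componentwise, and $a\circ t$ is the componentwise product. We use standard facts about Lipschitz maps from [14].

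**Lemma 1** *The function $E$ is continuously differentiable and has compact sublevel sets. With $\phi(t)/t$ read as $0$ at $t=0$,*

$$\nabla E(y)=\phi'(T(y)),\qquad E(y)=\sum_ky_k\frac{\phi(T_k(y))}{T_k(y)}.\tag{7}$$

*The map $T$ is onto $\mathbb R^M$. If (A2) holds, then $\hat w$ maps $V$ onto $V$.*

*Proof.* Using $\hat w(y)$ as a candidate at $y'$ gives

$$E(y')-E(y)\le\Phi(T(y)+y'-y)-\Phi(T(y)),\tag{8}$$

with strict inequality if $\hat w(y')\ne\hat w(y)$. Exchanging $y$ and $y'$ and using continuity of $T$ gives the gradient. Since $E(0)=0$ and $T(\alpha y)=\alpha T(y)$, integration along a ray gives the second formula. A bound on $E(y)$ bounds both $\hat x(y)$ and $T(y)$, and hence $y$.

By the Borsuk–Ulam theorem, a continuous odd map of a sphere into itself is onto. So a continuous homogeneous map of a finite dimensional space into itself is onto if it vanishes only at $0$. If $T(y)=0$, then $E$ vanishes on the line through $y$, so $y=0$. If $y\in V$ and $\hat w(y)=0$, then $\hat w(ny)=0$, so $\Phi(ny)\le\Phi((n-1)y)+U(y)$. Hence $\Phi(ny)\le nU(y)$ for all $n\geq1$, and (A2) forces $y=0$. ∎

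For the rest of this appendix, suppose that $G$ is discrete. Let $\Omega$ be the open cone on which no coordinate of $T$ vanishes. On $\Omega$, write $t=T(y)$ and $a_k=y_k/t_k$. At each point, partition the indices into *blocks*, putting $j$ and $k$ together when $|t_j/t_k|\in G$. For a block $C$, let $v_C\in\mathbb R^{2M}$ be obtained from $(y,t)$ by setting $y_k=t_k=0$ for $k\notin C$.

The map $T$ is not yet known to be differentiable, so we first change coordinates on its graph.

**Lemma 2** *For every sufficiently small open ball $B$ about a point of $\Omega$, there is a homeomorphism $z\mapsto y(z)$ from an open set $W\subset\mathbb R^M$ onto $B$ with the following properties.*

*(i) $y$ and $t$ are Lipschitz functions of $z$, and $z=\zeta(y,t)$ for a smooth map $\zeta$.*

*(ii) For almost every $z$ and every block $C$, the vector $v_C$ lies in the range $\Lambda$ of the derivative of $(y,t)$, and*

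$$\sum_{k\in C}|t_k|^q\,da_k=0,\qquad \frac{dt_j}{t_j}=\frac{dt_k}{t_k}\quad(j,k\in C).\tag{9}$$

*(iii) Let $H:B\to\mathbb R$ be Lipschitz as a function of $z$. If $dH=\sum_kp_k\,dy_k$ for almost every $z$, with $p$ bounded and Borel on $B$, then $p$ is the weak gradient of $H$ with respect to $y$.*

*Proof.* **a) Smoothing.** For $\eta\in C_c^\infty(0,\infty)$, put

$$\phi_\eta(t)=\int\phi(\alpha t)\eta(\alpha)\,d\alpha,\qquad E_\eta(y)=\int E(\alpha y)\eta(\alpha)\,d\alpha .$$

Each $\phi_\eta$ is even, is smooth away from $0$, satisfies (4), and has $\phi_\eta(0)=\phi_\eta'(0)=0$. The family is closed under dilation of $t$. Also, $\phi_\eta\to\phi$ and $E_\eta\to E$ as $\eta\ge0$ tends to a unit mass at $1$. Homogeneity gives $\nabla E_\eta=\phi_\eta'(T)$. For $\eta\ge0$, it also gives (8) with $E_\eta$ and $\phi_\eta$ in place of $E$ and $\phi$.

For fixed $\tau\ne0$, the linear functional $\eta\mapsto\phi_\eta''(\tau)$ is nonzero, since otherwise dilation would make every $\phi_\eta$ vanish. The nonnegative $\eta$ form a convex set spanning all test functions, so finitely many hyperplanes through $0$ cannot cover them. We may therefore fix $\eta_0\ge0$ so that $\psi=\phi_{\eta_0}$ has $\psi''(t_k)\ne0$ for all $k$ at the center of $B$. Take $B$ so small that its closure lies in $\Omega$ and this remains true there.

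**b) Coordinates.** By the smoothed form of (8), $P(y)=\frac L2|y|^2-E_{\eta_0}(y)$ is convex on $B$ when $B$ is small and $L$ is large. Define

$$z=y+\nabla P(y)=(L+1)y-\psi'(t)=:\zeta(y,t).$$

Monotonicity of $\nabla P$ gives $(z-z')\cdot(y-y')\ge|y-y'|^2$. So $y\mapsto z$ is continuous and injective, and its image $W$ is open by invariance of domain. Its inverse is Lipschitz and monotone, and in particular $\det Dy\ge0$ almost everywhere. Since $\psi'(t)=(L+1)y-z$, the function $t$ is also Lipschitz in $z$. This proves (i).

**c) Tangent spaces.** Wherever $(y,t)$ is differentiable, the identity $z=\zeta(y,t)$ shows that $\dim\Lambda=M$. The smooth curve $\alpha\mapsto(\alpha y,\alpha t)$ lies in the graph of $T$, so $(y,t)\in\Lambda$.

The form $\sum_k\phi_\eta'(t_k)\,dy_k=dE_\eta$ is exact on $W$. Taking its exterior derivative in the sense of distributions shows that

$$\omega_\eta=\sum_k\phi_\eta''(t_k)\,dt_k\wedge dy_k$$

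vanishes on $\Lambda$ for almost every $z$. By using a countable dense family of test functions, we may take the null set independent of $\eta$.

The form $\omega=\omega_{\eta_0}$ is nondegenerate on $\mathbb R^{2M}$, so $\Lambda$ equals its own $\omega$-orthogonal complement. Let $J_\eta$ multiply the two coordinates with index $k$ by $m_k(\eta)=\phi_\eta''(t_k)/\psi''(t_k)$. For $v,v'\in\Lambda$ we have $\omega(J_\eta v,v')=\omega_\eta(v,v')=0$. Hence $J_\eta\Lambda\subset\Lambda$.

If $j$ and $k$ share a block, then $m_j(\eta)=m_k(\eta)$ for all $\eta$, by (4). Conversely, suppose this equality holds for all $\eta$, and put $\mu=|t_j/t_k|$. By dilation, $\phi_\eta''(\mu\tau)=c\,\phi_\eta''(\tau)$ for all $\tau>0$ and all $\eta$, with one constant $c$. Integrating twice and passing to the limit gives $\phi(\mu\tau)=c\mu^2\phi(\tau)$. Thus $\mu\in G$.

The projection onto the coordinates of a block is therefore a polynomial in finitely many $J_\eta$. Applying it to $(y,t)$ gives $v_C\in\Lambda$. Consequently, on $\Lambda$,

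$$0=\omega(v_C,\cdot)=\sum_{k\in C}\psi''(t_k)t_k^2\,da_k .$$

By (4), $\psi''(t_k)t_k^2$ is a fixed nonzero multiple of $|t_k|^q$ on $C$. This proves the first identity in (9). The second holds because $G$ is countable, and the derivative of the Lipschitz function $\log|t_j/t_k|$ vanishes almost everywhere on each level set. This proves (ii).

**d) Weak gradients.** Let $\chi\in C_c^\infty(B)$, and replace the $k$th component of $y(z)$ by $(\chi H)(y(z))$. The resulting Lipschitz map has one compactly supported component, so its Jacobian determinant has integral zero. This determinant is $(\chi p_k+H\partial_k\chi)\det Dy$. The area formula gives $\int_B(\chi p_k+H\partial_k\chi)\,dy=0$, which proves (iii). ∎

The next lemma takes the place of a convexity assumption.

**Lemma 3** *On $\Omega$, $a_k>0$ for every $k$.*

*Proof.* Suppose that $y_kT_k(y)<0$ at some point of $\Omega$, and let $c$ be the value of $E$ there. The continuous function

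$$\Psi(y)=(-y_kT_k(y))_+\prod_j|T_j(y)|$$

attains a positive maximum over the compact set $\{E\le c\}$ at some $y^0\in\Omega$. We will construct a point of this set where $\Psi$ is larger.

Put $t^0=T(y^0)$ and $\tau_j=t_j/t_j^0$, and take a ball $B$ about $y^0$ as in Lemma 2. Since $G$ is discrete, we may make $B$ so small that every $\tau_j$ is positive, and $|t_i/t_j|\in G$ implies $|t_i/t_j|=|t_i^0/t_j^0|$. Then at each point of $B$, $\tau_j$ is constant on each block. For $y\in B$, define

$$\tilde t_j=\max(\tau_j,1)\,t_j^0,\qquad \tilde y=a\circ\tilde t,\qquad H(y)=\sum_ja_j\phi(\tilde t_j).$$

**a)** We claim that $T(\tilde y)=\tilde t$ for $y$ near $y^0$. Consider the system

$$\dot y_j=(1-\tau_j)_+\,y_j,\qquad \dot t_j=(1-\tau_j)_+\,t_j.\tag{10}$$

On the graph of $T$ over $B$, its right side is a linear combination of the $v_C$. It therefore lies in $\Lambda$ for almost every $z$. Applying $D\zeta$ to it gives a Lipschitz vector field on $W$, whose local flow is bi-Lipschitz. By Fubini's theorem, almost every trajectory avoids the exceptional null set at almost all times. Along such a trajectory, $(y(z),t(z))$ solves (10), and by continuity the same holds along every trajectory. Solutions of (10) are unique and the graph is closed. Hence a solution starting on the graph remains on it while $y$ stays in $B$.

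The system keeps $y_j/t_j$ fixed and moves $\tau_j$ monotonically to $\max(\tau_j,1)$. For a starting point near $y^0$, the solution thus stays over $B$ and converges to $(\tilde y,\tilde t)$. This proves the claim, and (7) gives $E(\tilde y)=H(y)$.

**b)** We next differentiate $H$. Let $p_j=\phi'(t_j)$ where $\tau_j>1$, and let $p_j=0$ elsewhere. For almost every $z$, we have $d\phi(\tilde t_j)=p_j\,dt_j$. Using $a_j\,dt_j=dy_j-t_j\,da_j$ gives

$$dH=\sum_jp_j\,dy_j+\sum_j\big(\phi(\tilde t_j)-p_jt_j\big)\,da_j .$$

By (4), the coefficient of $da_j$ is a fixed multiple of $|t_j|^q$ on each block. The last sum therefore vanishes by (9), and Lemma 2(iii) shows that $p$ is the weak gradient of $H$. By (A1), $p_kt_k^0\ge0$. Since $H$ is continuous, it is nonincreasing along every segment of $B$ in the direction $-t_k^0e_k$.

**c)** Take $y=y^0-\epsilon t_k^0e_k$ with $\epsilon>0$ small. Then

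$$E(\tilde y)=H(y)\le H(y^0)=E(y^0)\le c.$$

On the other hand, no sign has changed, $|\tilde t_j|\ge|t_j^0|$ for all $j$, and $|\tilde y_k|\ge|y_k|>|y_k^0|$. Thus $\Psi(\tilde y)>\Psi(y^0)$, a contradiction.

We conclude that $y_kT_k\ge0$ on $\Omega$. Since $\Omega$ is open and the sign of $T_k$ is locally constant, $y_k$ cannot vanish there. ∎

Call a component of $\{t:t_k\ne0\text{ for all }k,\ |t_j/t_k|\notin G\text{ for }j\ne k\}$ a *$t$-chamber*. These are open convex cones, and their union is dense.

**Lemma 4** *For each $t$-chamber $K$ there is a constant vector $a$, with every $a_k\ge1$, such that*

$$T(a\circ t)=t\qquad(t\in K).\tag{11}$$

*Unless $\hat w\equiv0$, the function $\phi$ is strictly convex and $E$ is convex.*

*Proof.* **a)** The open set $T^{-1}(K)$ is nonempty by Lemma 1, and its blocks are singletons. So $a$ is locally constant there, by (9). Fix one of its values, which is positive by Lemma 3. The set of $t\in K$ satisfying (11) is nonempty, closed in $K$, and open by local constancy. It is therefore all of $K$.

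**b)** Suppose $a_k\ne1$. By symmetry, assume $t_k>0$ on $K$. Apply (8) to $y=a\circ t$ and $y'=y+he_k$, with $t$ ranging over a ray in $K$. For small $h\ne0$ we have $\hat w(y')-\hat w(y)=h(1-1/a_k)e_k\ne0$. Hence, by (7), there is a $\delta>0$ such that

$$a_k\,[\phi(\tau+h/a_k)-\phi(\tau)]<\phi(\tau+h)-\phi(\tau)\qquad(\tau>0,\ 0<|h|\le\delta\tau).$$

If $a_k>1$, every point of the graph of $\phi$ over $(0,\infty)$ lies strictly below arbitrarily short chords. Then $\phi$ minus an affine function has no local maximum there, so $\phi$ is strictly convex on $(0,\infty)$. By (A1), it is strictly convex on $\mathbb R$.

If $a_k<1$, the same argument makes $\phi$ strictly concave on $(0,\infty)$. Then $\phi'<\phi'(0)=0$ there, contrary to (A1). Thus $a_k\ge1$ always.

If $a_k=1$ for every $k$ and every $t$-chamber, then $T$ is the identity on a dense set, and $\hat w\equiv0$. Otherwise $\phi$ is strictly convex, as we now assume.

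**c)** For $k$ in a block $C$, put $\beta_k=a_k|t_k|^q/\sum_{i\in C}a_i|t_i|^q$, which lies in $(0,1]$. Since $da_k=a_k(dy_k/y_k-dt_k/t_k)$, the identities (9) give

$$d\log|t_j|=\sum_{k\in C}\beta_k\frac{dy_k}{y_k}\qquad(j\in C).\tag{12}$$

By Lemma 2(iii), $T$ is locally Lipschitz on $\Omega$, and each $|T_j|$ is nondecreasing in each $|y_k|$ there. So increasing any $|y_k|$ never leads out of $\Omega$. Since $\Omega$ is a cone, it contains every open orthant that it meets. By (11), it meets all of them.

Let $\eta\ge0$, so that $\phi_\eta''\ge0$ away from $0$. By (12), the Hessian of $E_\eta$ is almost everywhere block diagonal, with entries $\phi_\eta''(t_j)t_j\beta_k/y_k$. By (4), each block is a nonnegative multiple of the positive semidefinite matrix with entries $(\beta_j/y_j)(\beta_k/y_k)$. Thus $E_\eta$ is convex on each open orthant.

Since $E_\eta$ is continuously differentiable, it is convex on every line not contained in a coordinate hyperplane. By continuity it is convex on $\mathbb R^M$. Letting $\eta$ tend to a unit mass at $1$ shows that $E$ is convex. ∎

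## B Appendix

**Proof of Theorem 1:**

We begin with two observations.

First, let $\phi$ be strictly convex and satisfy (A1) and (A2). Then $\phi'$ and $u$ are homeomorphisms, and $(\phi^*)'=(\phi')^{-1}$. The function $\phi^*(\phi'(t))=t\phi'(t)-\phi(t)$ is strictly increasing in $|t|$ and satisfies (4). When $G$ is discrete, $t\mapsto u(\phi'(t))$ therefore carries the $t$-chambers onto the chambers of Definition 2.

Second, suppose that on each closed orthant a function $h$ is convex and nondecreasing in the absolute value of each coordinate. Then $h$ is convex. To see this, let $v=\lambda v'+(1-\lambda)v''$ with $0\le\lambda\le1$, and let $\tilde v',\tilde v''$ be the projections of $v',v''$ onto a closed orthant containing $v$. Then

$$h(v)\le h(\lambda\tilde v'+(1-\lambda)\tilde v'')\le\lambda h(\tilde v')+(1-\lambda)h(\tilde v'')\le\lambda h(v')+(1-\lambda)h(v'').$$

($\Leftarrow$) By (H), $\hat x=\bar x(\hat w)$, so it suffices to show that $\hat w$ is homogeneous. We need only treat $\alpha\ne0$, since then $\hat w(0)=2\hat w(0)$. In case (a), scaling $y$ and $w$ by $\alpha$ multiplies the cost by $|\alpha|^q$, which proves the claim.

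In case (b), put $Q(\xi)=F(u(\xi))$. By Definition 2 and continuity, $F$ is nondecreasing in each $|u_k|$ on each orthant. The second observation then shows that $Q$ is convex. So $U$ and $Q$ are convex conjugates, and

$$w=\hat w(y)\iff w\in S(y-w),\qquad\text{where }S(t)=\partial Q(\phi'(t)).$$

On a $t$-chamber, $S(t)=\{\theta\circ t\}$ with $\theta$ constant. For a finite convex function, the subdifferential at a point is the closed convex hull of the limits of gradients taken from any fixed dense set of differentiability points [15, Theorems 25.5 and 25.6]. Since the $t$-chambers are cones, $S(\alpha t)=\alpha S(t)$ for all $t$ and all $\alpha>0$. Evenness of $Q$ extends this to $\alpha<0$. Hence $\hat w$ is homogeneous.

The function $Q$ is finite and superlinear, so its conjugate $U$ is too. With $A=I$ and $R=U$, condition (A3) holds and the cost is strictly convex. This proves the last statement of the theorem.

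($\Rightarrow$) Any minimizer of $R$ on $\{Ax=\hat w(y)\}$ is a MAP estimate, and so equals $\hat x(y)$. Since $\hat w$ is onto $V$, condition (H) follows. We also have

$$U(\hat w(y))=E(y)-\Phi(T(y)).\tag{13}$$

If $\phi$ is a power, (7) and (13) give (a). Otherwise $G$ is discrete. Since $V\ne\{0\}$, Lemma 4 shows that $\phi$ is strictly convex and $E$ is convex. We must show that **(a)** $U$ is convex, **(b)** its conjugate has the required form on each chamber, and **(c)** the resulting $F$ is a norm.

**a)** Let $t=T(y)$, $w=\hat w(y)$ and $\xi=\phi'(t)$. For $w'\in V$,

$$U(w')+\Phi(t)\ge E(w'+t)\ge E(y)+\xi\cdot(w'-w)=U(w)+\Phi(t)+\xi\cdot(w'-w).$$

So $\xi$ is a subgradient of $U$ at $w$. Every $w\in V$ occurs in this way, so $U$ is convex. Every $\xi\in\mathbb R^M$ also occurs, so the convex function $Q(\xi)=\sup_{w\in V}\{\xi\cdot w-U(w)\}$ is finite and continuous. It is even by (7) and (13).

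**b)** Taking $y=a\circ t$ as in (11), and using (7) and (13), we obtain

$$Q(\xi)=\sum_k(a_k-1)\big(t_k\phi'(t_k)-\phi(t_k)\big)=\sum_k\theta_k\phi^*(\xi_k),$$

where $\theta_k=a_k-1\ge0$. Define $F$ by $F(u(\xi))=Q(\xi)$. Then $F$ is continuous and even, and equals $\sum_k\theta_k|u_k|$ on each chamber. It is therefore nonnegative, positively homogeneous, and nondecreasing in each $|u_k|$ on each orthant.

**c)** Within an open orthant, a generic segment crosses finitely many chamber walls, one at a time. Near a crossing, $F$ is either the maximum or the minimum of two linear forms. A minimum of distinct forms is impossible. It would make the convex function $Q$ locally the minimum of two continuously differentiable functions with equal values and different gradients at the crossing. So $F$ is convex on each closed orthant, and the second observation makes it convex everywhere.

Suppose $F(u)=0$ with $u_k\ne0$. Then $F(\pm e_k)=0$, so $Q(se_k)=0$ for all real $s$. This gives $sw_k\le U(w)$ for all $s$ and all $w\in V$. Row $k$ of $A$ would then be zero, which is excluded. Hence $F$ is a chamber norm.

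Finally, if $\xi\perp V$, then $Q(\xi)=Q(0)=0$, so $\xi=0$. Thus $A$ has rank $M$. Since $U$ is finite and convex on $\mathbb R^M$, it is the conjugate of $Q$, which is (5). ∎

**Proof of the corollaries:**

Corollary 1 follows because case (b) requires rank $M$. In Corollary 2, $\phi$ is not a power, so Lemma 4 gives $\hat w\equiv0$ without any use of (A2). Each $\hat x(y)$ then minimizes $R$ on the null space of $A$, as does $\hat x(0)=0$. Uniqueness at $y=0$ gives $\hat x(y)=0$. ∎

## C Appendix

**Proof of Theorem 2:**

Under (iii), the cost is strictly convex and coercive in $x$. Up to a constant, it is homogeneous of degree $q$ in $(x,y)$. So (iii) implies (ii), which implies (i). Assuming (i), we show that **(a)** $\phi$ is a power and **(b)** $U$ is convex.

**a)** Suppose $\phi$ is not a power. Apply Theorem 1 to $\phi(t/\sigma)$, whose conjugate is $\phi^*(\sigma s)$. For $\sigma=1,2,3$ there is a norm $F_\sigma$ such that the conjugate $Q$ of $U$ satisfies

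$$Q(se_1)=F_\sigma(e_1)\,\phi^*(\sigma s)\qquad(s>0).$$

The scaling group of $\phi^*$ is thus a closed group containing $2$ and $3$. Since $\log3/\log2$ is irrational, this group is $(0,\infty)$. Then $\phi^*$ is a power, and so is the convex function $\phi$, a contradiction. Hence case (a) of Theorem 1 holds.

**b)** At level $\sigma$, the estimate minimizes $\Phi(y-w)+\lambda U(w)$ with $\lambda=\sigma^q$. By Theorem 1, it is homogeneous for every $\lambda>0$. Fix $w\in V$. Lemma 1 gives a $t_\lambda\in V$ such that $w$ is the minimizer for the data $w+t_\lambda$. Put $\delta=\lambda^{-1/(q-1)}$ and $\tau_\lambda=\delta t_\lambda$. For all $w'\in V$,

$$U(w')-U(w)\ge\frac{\Phi(t_\lambda)-\Phi(t_\lambda+w-w')}{\lambda}=\frac{\Phi(\tau_\lambda)-\Phi(\tau_\lambda+\delta(w-w'))}{\delta}.\tag{14}$$

If $n=\|t_\lambda\|_q\ge1$, choose $w'=w+t_\lambda/n$. The middle term is then $c(n^q-(n-1)^q)/\lambda\ge cn^{q-1}/\lambda$. The left side is bounded independently of $\lambda$, since $U$ is continuous. Hence $\tau_\lambda$ stays bounded as $\lambda\to\infty$.

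Along a subsequence $\tau_\lambda\to\tau$, and (14) gives $U(w')-U(w)\ge\nabla\Phi(\tau)\cdot(w'-w)$ for every $w'\in V$. Since $w$ was arbitrary, $U$ is convex.

Now $R(x)=U(Ax)$ is convex, even and homogeneous of degree $q$. By (A3) it is positive away from $0$. Thus $R^{1/q}$ is the gauge of the symmetric convex body $\{R\le1\}$, and so is a norm. ∎

## D Appendix

**Proof of Theorem 3:**

($\Leftarrow$) Since $A$ is injective and the potentials are nonnegative, the cost is strictly convex and coercive. It is also homogeneous of degree $q$ in $(x,y)$.

($\Rightarrow$) From (6),

$$2\rho_{sr}(h)=R(he_s)+R(he_r)-R(he_s+he_r),\qquad\rho_s(h)=R(he_s)-\sum_{r\ne s}\rho_{sr}(h).\tag{15}$$

It therefore suffices to show that $\phi$ is a power and that $R$ is homogeneous of the same degree.

**Case (i).** The rank of $A$ is less than $M$, so this follows from Theorem 1.

**Case (ii).** Suppose case (b) of Theorem 1 holds, and put $Q(\xi)=F(u(\xi))$. Monotonicity of $F$ gives $R(he_s)=\sup_{\xi_s}\{h\xi_s-Q(\xi_se_s)\}$. The triangle inequality for $F$ gives $Q(\xi_se_s+\xi_re_r)\le Q(\xi_se_s)+Q(\xi_re_r)$. Together with (5), these imply

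$$R(he_s+he_r)\ge R(he_s)+R(he_r).$$

By (15) and nonnegativity, every $\rho_{sr}$ vanishes, a contradiction. So case (a) holds.

**Case (iii).** The bound $\Phi(y-A\hat x(y))\le\Phi(y)$ and injectivity of $A$ keep $\hat x$ locally bounded. So $\hat x$ is continuous, and (7) and (13) hold as before. Put $b=A\mathbf 1$. Since $R$ is unchanged by adding a constant image, $\hat w(y+cb)=\hat w(y)+cb$ and $E(y+cb)=E(y)$ for all real $c$. In particular,

$$\sum_kb_k\phi'(T_k(y))=0\qquad\text{for all }y.\tag{16}$$

Connectivity makes the sublevel sets of $R$ bounded modulo $\mathbf 1$, so those of $E$ are bounded modulo $b$. We have $E\ge0$. If $E(y)=0$, then $T(y)=0$, so $E$ vanishes on the line through $y$, and $y\in\mathbb Rb$. Thus $E$ is positive on the unit sphere of $b^\perp$.

For all small $\xi\in b^\perp$, the function $E(y)-\xi\cdot y$ therefore has an interior minimum on the unit ball of $b^\perp$. At that point $\phi'(T(y))=\xi$. Applying (16) at $\alpha y$, for $\alpha>0$, gives

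$$\sum_kb_kf_\alpha(\xi_k)=0,\qquad\text{where }f_\alpha(s)=\phi'\big(\alpha(\phi')^{-1}(s)\big).$$

Say $b_1,b_2,b_3\ne0$, and put $h_k(v)=b_kf_\alpha(v/b_k)$. These functions are odd and continuous. They satisfy $h_1(v)+h_2(v')=h_3(v+v')$ on a neighborhood of $0$ which does not depend on $\alpha$. They are therefore equal and linear on a fixed interval about $0$. So for some $t_0>0$,

$$\phi'(\alpha t)=\kappa(\alpha)\phi'(t)\qquad(0\le t\le t_0,\ \alpha>0).$$

Taking $t=\beta t_0$ gives $\kappa(\alpha\beta)=\kappa(\alpha)\kappa(\beta)$ for $0<\beta\le1$, and hence for all $\beta>0$. Since $\kappa$ is continuous and positive, it is a power function. Taking $t=t_0$ now shows that $\phi$ is a power.

By (7) and (13), $U$ is homogeneous of degree $q$ on the range of $\hat w$. It remains to show that this range is $V$. If $y\in V$ and $\hat w(y)=cb$, then $\hat w(y-cb)=0$, and the last argument of Lemma 1 gives $y=cb$. So $\hat w$ induces a continuous homogeneous map of $V/\mathbb Rb$ which vanishes only at $0$. That map is onto, and therefore $\hat w$ is onto $V$. ∎
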